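# $\mathscr H$-Consistency Guarantees for Misspecified Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression under symmetric noise when the hypothesis set $\mathscr H$ does not contain the regression function. The known $\mathscr H$-consistency bounds for robust surrogates of the squared loss then contain minimizability gaps, which do not shrink with more data. We show that these gaps can be removed when the noise is independent of the input, even if its law is unknown and has no moments. A single convex surrogate, learned from the labels alone, admits gap-free bounds for all bounded hypothesis sets at once. No fixed robust loss has a comparable guarantee. We also determine minimax rates. In dimension $d$, the optimal excess squared error from $m$ examples is of order $\frac dm\big(\frac{\log(m/d)}{\log\log(m/d)}\big)^2$. The main tool is a new Bernstein inequality for polynomials weighted by an arbitrary symmetric characteristic function.

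## 1 Introduction

A regression model is usually evaluated with the squared loss, but when the labels contain outliers it is trained with a more robust one. What does this substitution cost?

Mao, Mohri and Zhong (2024) studied this question through $\mathscr H$-consistency bounds. For symmetric conditional distributions and surrogates $L$ such as the Huber loss, they gave inequalities of the form
$$\mathscr E_{\ell_2}(h)-\mathscr E^*_{\ell_2}(\mathscr H)+\mathscr M_{\ell_2}(\mathscr H)\le\Gamma\big(\mathscr E_L(h)-\mathscr E_L^*(\mathscr H)+\mathscr M_L(\mathscr H)\big).$$
The minimizability gaps $\mathscr M$ vanish when $\mathscr H$ contains the regression function $\mu$. Otherwise they are in general positive, and the surrogate minimizer can converge to the wrong hypothesis. The obstacle is already present for constant hypotheses. The noise is symmetric, but $\mu(X)$ is not, so a robust location of $Y$ differs from the best constant $\mathbb E\mu(X)$.

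This leaves two questions. Can a robust surrogate find the best hypothesis for the squared loss in a misspecified class? If so, how many examples does it need?

This paper answers both for noise $\xi$ that is symmetric and independent of the input. Our only other assumption on the noise is $\mathbb P(|\xi|\le1)\ge p$ for some $p>0$. Thus most labels may be outliers of arbitrary size.

We first prove that every such noise law admits a bounded label transformation $T$ with $|\mathbb ET(t+\xi)-t|\le\epsilon$ throughout the range of $\mu$ (Section 3). The bound on $T$ is only of order $\log(1/\epsilon)/\log\log(1/\epsilon)$, which is optimal. The loss $(h(x)-T(y))^2$ then has an $\mathscr H$-consistency bound with additive term $O(\epsilon)$ and no gap.

Next, we show that a loss chosen without regard to the noise needs range at least of order $\epsilon^{-1/2}$ for the same guarantee. A suitable $T$ can, however, be learned by solving a linear system of size $O(\log m)$. We derive generalization bounds, with fast rates for every bounded convex hypothesis set (Section 4).

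Finally, we prove matching lower bounds for finite-dimensional and Lipschitz classes (Section 5). For fixed $p$, the minimax rates are those of Gaussian regression with a noise level of order $\log m/\log\log m$. The dependence on $p$ is optimal up to logarithmic factors.

**Previous work.** $\mathscr H$-consistency bounds were introduced by Awasthi et al. (2022). Steinwart (2007) analyzed the Bayes-consistency of regression losses under symmetric noise.

The guarantees we know for heavy-tailed regression need a correct model or a moment bound. For a correct linear model, d'Orsi, Novikov and Steurer (2021) obtain the rate $d/(p^2m)$ without moments. Feng et al. (2024) and Compton and Schramm (2026) adapt the loss to the noise, also in a correct linear model. Audibert and Catoni (2011) and Lugosi and Mendelson (2020) allow misspecification but need a finite variance. The recent minimax theory of Li and Neykov (2026), which also treats adversarial contamination, assumes both a correct model and a finite variance. We assume neither.

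Two works concern related estimation problems. Delaigle and Hall (2016) use the phase of the characteristic function to deconvolve unknown symmetric noise. Diakonikolas et al. (2023) estimate the shift between two finite-variance signals under oblivious noise, with a sample size exponential in the inverse accuracy.

Several of our ingredients have precedents. Correcting a loss so that it is unbiased under label noise is the method of Natarajan et al. (2013). The proof of our Bernstein inequality follows the pattern of the Bernstein–Walsh lemma (Ransford, 1995). A related inequality for exponential sums was conjectured by Hinrichs and Vybíral (2011). It holds in a special case and fails in general (Vybíral, 2020, 2026), and we do not use it. Our fast rates use localization (Bartlett, Bousquet and Mendelson, 2005) and a quadratic offset (Liang, Rakhlin and Sridharan, 2015). Lower bounds built from polynomials go back at least to Lepski, Nemirovski and Spokoiny (1999).

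## 2 Preliminaries

**Regression with symmetric noise.** Fix $p\in(0,1]$. A noise variable $\xi$ is *admissible* if it is symmetric about $0$ and $\mathbb P(|\xi|\le1)\ge p$. Let $\mathscr D_p$ be the set of distributions on $\mathscr X\times\mathbb R$ under which
$$Y=\mu(X)+\xi,\qquad|\mu|\le1,\qquad\xi\text{ is admissible and independent of }X.$$
Hypotheses take values in $[-1,1]$. Any other bound reduces to this one by scaling. The learner receives $m$ i.i.d. examples $(x_i,y_i)$, whose empirical average is denoted by $\widehat{\mathbb E}$.

**Estimation errors.** Let $\|\cdot\|$ be the $L^2$ norm under the law of $X$. For a loss $L$, let $\mathscr E_L(h)=\mathbb EL(h(X),Y)$. We write
$$\Delta_L(h)=\mathscr E_L(h)-\inf_{h'\in\mathscr H}\mathscr E_L(h'),\qquad\Delta_2(h)=\|h-\mu\|^2-\inf_{h'\in\mathscr H}\|h'-\mu\|^2.$$
If $\mathbb E\xi^2<\infty$, then $\Delta_2(h)=\mathscr E_{\ell_2}(h)-\mathscr E^*_{\ell_2}(\mathscr H)$, but $\Delta_2$ is defined without this condition. We make the usual measurability assumptions and assume that infima over $\mathscr H$ are attained. We denote by $h^*$ a minimizer of $\|h-\mu\|$ over $\mathscr H$.

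**Role of the assumptions.** Without symmetry, a constant could be moved from $\mu$ to $\xi$. Independence cannot simply be dropped either. Let $\mu(X)=1$ with probability $1/(1+p)$, and $\mu(X)=-1$ otherwise. Only in the first case, add noise uniform on $[-K,K]$ with probability $1-p$. Then $\mathbb E\mu(X)=\frac{1-p}{1+p}$, yet the laws of $Y$ and $-Y$ become indistinguishable as $K\to\infty$.

**Notation.** The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ denote constants depending only on $p$. We set $\lambda(u)=\log u/\log\log u$ for $u\ge16$, and $\varphi(\omega)=\mathbb E\cos(\omega\xi)$.

## 3 General $\mathscr H$-consistency theorems

For a bounded function $T\colon\mathbb R\to\mathbb R$, define the surrogate loss
$$L_T(t,y)=(t-T(y))^2.$$
It is convex in $t$, and Lipschitz in $t\in[-1,1]$ uniformly in $y$. Its consistency is governed by the bias of $T$.

**Theorem 1 (General $\mathscr H$-consistency bound).** *Assume that $|\mathbb ET(t+\xi)-t|\le\epsilon$ for all $|t|\le1$. Then, for every $\mathscr H$ and every $h\in\mathscr H$,*
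$$\Delta_2(h)\le\Delta_{L_T}(h)+4\epsilon.$$
*If $\mathscr H$ is convex, then also $\sqrt{\Delta_2(h)}\le\sqrt{\Delta_{L_T}(h)}+2\epsilon$.*

We look for $T$ among superpositions of sines. For an integer $k\ge1$, let $A=A_k$ be the measure
$$dA(\omega)=\frac{1_{|\omega|\le1/2}\,d\omega}{2\pi|\omega|\,\big(1+\log^2(k|\omega|)\big)},$$
and let $\|\cdot\|_A$ be the norm of $L^2(A)$. The substitution $s=\log(k|\omega|)$ shows that $A$ has mass at most $1$. For real $a\in L^2(A)$, define
$$T_a(y)=\int a(\omega)\sin(\omega y)\,dA(\omega).$$
Then $|T_a|\le\|a\|_A$ and, since $\xi$ is symmetric,
$$\mathbb ET_a(t+\xi)=\int a(\omega)\varphi(\omega)\sin(\omega t)\,dA(\omega).\tag{1}$$

One would like to divide by $\varphi$. Without moments, however, $\varphi$ can vanish on intervals as close to the origin as one likes. The next theorem replaces that division. Set
$$\Lambda_k=C_0\,\frac kp\,\log^{5/2}\frac ep,$$
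where $C_0$ is a sufficiently large absolute constant.

**Theorem 2 (Weighted Bernstein inequality).** *For every admissible $\xi$ and every real polynomial $q$ of degree at most $k$,*
$$|q(0)|\le\Lambda_k\,\|\omega\,q(\omega)\varphi(\omega)\|_A.$$

Since $q(0)$ is the derivative of $\omega q(\omega)$ at $0$, this is a Bernstein inequality. It has the same linear growth in $k$ as the classical unweighted one. The key observation in the proof is that the logarithmic potential of a positive-definite function is smallest at the origin.

**Theorem 3 (Nearly unbiased label transformations).**

1. *For every admissible $\xi$ and $k\ge1$, there is $a^*$ with $\|a^*\|_A\le\Lambda_k$ and*
$$\int a^*\varphi\,\omega^{j+1}\,dA=1_{j=0}\qquad(0\le j\le k).\tag{2}$$
*The function $T^*=T_{a^*}$ satisfies $|T^*|\le\Lambda_k$ and $|\mathbb ET^*(t+\xi)-t|\le\Lambda_k/k!$ for all $|t|\le2$.*
2. *For every $p<1$ and odd $k$, there is an admissible $\xi$ such that every bounded $T$ with bias at most $\frac12(C_pk)^{-3k}$ on $[-1,1]$ has $\sup|T|\ge c_pk$.*

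Thus, for fixed $p<1$, the smallest range that guarantees bias $\epsilon$ is of order $\lambda(1/\epsilon)$. Part 2 is proved in Appendix D, and the other results of this section in Appendix A.

## 4 $\mathscr H$-consistency bounds for misspecified regression

The transformation $T^*$ depends on the noise law. We show that this dependence is necessary, and then that the transformation can be learned.

### 4.1 Fixed losses

**Theorem 4.** *Let $p<1$ and $\mathscr X=[0,1]$, and let $\mathscr H$ consist of the two constants $\pm1$. Let $L$ be any loss with $|L(1,y)-L(-1,y)|\le\Lambda$ for all $y$. Assume that*
$$\Delta_2(h)\le\Gamma(\Delta_L(h))+\epsilon$$
*for all $h\in\mathscr H$ and all distributions in $\mathscr D_p$ with finitely many label values. Here $\epsilon\in[0,1]$, and $\Gamma$ is non-decreasing with $\Gamma(0)=0$. Then*
$$\Gamma\Big(17\Lambda\sqrt{\epsilon/(1-p)}\Big)\ge3.$$

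The proof is in Appendix B.1. The theorem covers the Huber, $\ell_1$ and $\epsilon$-insensitive losses, and every other Lipschitz loss, convex or not. None of them has a gap-free bound with $\epsilon=0$. For $\Gamma(t)=t$, a fixed loss needs $\Lambda\ge c_p\epsilon^{-1/2}$. The loss $L_{T^*}$ needs only $\Lambda=O_p(\lambda(1/\epsilon))$, which is exponentially smaller.

### 4.2 Learned loss

We impose the conditions (2), with the empirical characteristic function of the labels in place of $\varphi$. Let $m\ge2$ and $\delta\in(0,1)$, and set
$$k=\lceil\log_4m\rceil,\qquad\eta=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt m},\qquad\widehat\psi(\omega)=\widehat{\mathbb E}\cos(\omega Y).$$
Define $\widehat T=T_{\widehat a}$, where
$$\widehat a=\operatorname*{argmin}_{a\in L^2(A)}\ \sum_{j=0}^k\Big(\int a\,\widehat\psi\,\omega^{j+1}\,dA-1_{j=0}\Big)^2+\eta^2\|a\|_A^2.\tag{3}$$
The minimizer lies in the span of the functions $\widehat\psi\,\omega^{j+1}$. Hence (3) is a linear system of size $k+1$ whose entries are one-dimensional integrals. It does not involve the inputs, $\mathscr H$ or $p$.

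**Theorem 5.** *For every distribution in $\mathscr D_p$, with probability at least $1-\delta$,*
$$\sup|\widehat T|\le3\Lambda_k\qquad\text{and}\qquad\sup_{|t|\le1}|\mathbb E_\xi\widehat T(t+\xi)-t|\le9\Lambda_k\eta.$$

The proof is in Appendix B.2. Combining it with Theorem 1 gives the following.

**Corollary 6.** *On the same event, the loss $L=L_{\widehat T}$ satisfies, for all hypothesis sets $\mathscr H$ simultaneously and all $h\in\mathscr H$,*
$$\Delta_2(h)\le\Delta_L(h)+36\Lambda_k\eta.$$
*For convex $\mathscr H$, it also satisfies $\sqrt{\Delta_2(h)}\le\sqrt{\Delta_L(h)}+18\Lambda_k\eta$.*

For fixed $p$ and $\delta$, the additive term is $O(\log m/\sqrt m)$. It depends neither on the approximation error of $\mathscr H$ nor on its complexity.

### 4.3 Generalization bounds

Corollary 6 reduces the problem to least squares with labels bounded by $3\Lambda_k$. One can learn $\widehat T$ on one sample and run any algorithm for bounded regression on a second. For empirical risk minimization, the standard bound for Lipschitz losses gives $\Delta_2(\widehat h)\le C\Lambda_k(\mathfrak R_m(\mathscr H)+\eta)$ with probability at least $1-2\delta$. Here $\mathfrak R_m(\mathscr H)$ is the Rademacher complexity.

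This reduction uses $k$ of order $\log m$. To reach the optimal order $\lambda(m)$, we let the choice of $T$ use the inputs. Let $\mathscr F=\mathscr H-\mathscr H$. For $f\in\mathscr F$ and $|t|\le1$, define
$$\alpha(T,t)=\mathbb E\Big[\frac{T(t+Y)+T(t-Y)}2\Big]-t,$$
$$\beta(T,f,t)=\mathbb E\Big[f(X)\Big(\frac{T(Y+t)+T(Y-t)}2-T(Y)\Big)\Big].$$
Both involve only observable variables. Lemma 11 shows that they control the correlation of $f$ with the unobservable error $T(Y)-\mu(X)$.

Let $\widehat\alpha,\widehat\beta$ be their empirical versions, and let $\mathscr T_k=\{T_a:\|a\|_A\le\Lambda_k\}$. The algorithm has two steps, run on the same sample:

1. Choose $\widetilde T\in\mathscr T_k$ minimizing the convex functional
$$\Phi(T)=\sup_{|t|\le1}\widehat\alpha(T,t)^2+\sup_{f\in\mathscr F,\,|t|\le1}\Big\{\widehat\beta(T,f,t)-\tfrac1{12}\widehat{\mathbb E}f^2\Big\}.$$
2. Return $\widehat h\in\mathscr H$ minimizing $\widehat{\mathbb E}(h(X)-\widetilde T(Y))^2$.

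With independent random signs $\sigma_i$, the local Rademacher complexity is
$$\mathfrak R_m(r)=\mathbb E\sup_{f\in\mathscr F,\ \|f\|\le r}\frac1m\sum_{i=1}^m\sigma_if(x_i).$$

**Theorem 7.** *Let $\mathscr H$ be convex, $k\ge1$ and $u\ge1$. For a distribution in $\mathscr D_p$, assume that $r$ satisfies*
$$r^2\ge\Lambda_k\mathfrak R_m(r),\qquad r\ge\Lambda_k\sqrt{u/m},\qquad r\ge\Lambda_k/k!.$$
*Then $\Delta_2(\widehat h)\le Cr^2$ with probability at least $1-4e^{-u}$.*

The proof is in Appendix C. The first two conditions are the usual ones for least squares with labels bounded by $\Lambda_k$. The third determines how large $k$ must be.

## 5 Application to minimax rates

Define
$$\mathsf R_m(\mathscr H,p)=\inf_{\widehat h}\sup_{\mathscr D_p}\mathbb E\,\Delta_2(\widehat h),$$
where the infimum includes learners whose output is not in $\mathscr H$.

For the lower bounds we take $\mathscr X=[0,1]^2$, with hypotheses that depend only on the first coordinate. Let $e_j$ be the tent function of height $1$ on $[\frac{j-1}d,\frac jd]$, and let $\mathscr H_d=\{\sum_{j\le d}\theta_je_j:|\theta_j|\le1\}$. Let $\mathscr H_{\rm Lip}$ be the set of $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$.

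**Theorem 8.**

1. *On any input space, if $\mathscr H$ is a convex subset of a $d$-dimensional linear space and $m\ge16d$, then*
$$\mathsf R_m(\mathscr H,p)\le C\,\frac{\log^5(e/p)}{p^2}\cdot\frac dm\,\lambda(m/d)^2.$$
2. *Fix $p\in(0,1)$. Up to factors depending only on $p$, for $m\ge C_pd$ and $m\ge C_p$ respectively,*
$$\mathsf R_m(\mathscr H_d,p)\asymp\frac dm\,\lambda(m/d)^2,\qquad\mathsf R_m(\mathscr H_{\rm Lip},p)\asymp\Big(\frac{\lambda(m)^2}m\Big)^{2/3}.$$
*The lower bounds hold even if the learner is told the noise law.*
3. *For $p\le1/2$, we have $\mathsf R_m(\mathscr H_d,p)\ge c\min\{1,d/(p^2m)\}$.*

The proof is in Appendix D. In finite dimension, the rate $d/m$ is attainable under misspecification with bounded noise. It is also attainable in a correct model with admissible noise. When the two difficulties occur together, the price is exactly of order $\lambda(m/d)^2$.

## 6 Conclusion

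Under independent symmetric noise, a learned surrogate loss removes the minimizability gaps from $\mathscr H$-consistency bounds for regression, with no moment assumption. Fixed robust losses cannot match this guarantee. The resulting rates are minimax optimal in the sample size for finite-dimensional and Lipschitz classes. When $p$ tends to zero as the sample size grows, our upper and lower bounds differ by logarithmic factors, and the exact joint dependence remains open.

## Appendix A. Proofs of the general theorems

### A.1 Proof of Theorem 1

Let $b(x)=\mathbb ET(\mu(x)+\xi)-\mu(x)$, so that $|b|\le\epsilon$. By independence, $\mathbb E[T(Y)\mid X]=\mu(X)+b(X)$. Hence $\mathscr E_{L_T}(h)-\|h-\mu-b\|^2$ does not depend on $h$, and
$$\Delta_2(h)=\mathscr E_{L_T}(h)-\mathscr E_{L_T}(h^*)+2\langle h-h^*,b\rangle\le\Delta_{L_T}(h)+2\epsilon\|h-h^*\|.$$
The first claim follows from $\|h-h^*\|\le2$. If $\mathscr H$ is convex, then
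$$\Delta_2(h)=\|h-h^*\|^2+2\langle h-h^*,h^*-\mu\rangle,\qquad\langle h-h^*,h^*-\mu\rangle\ge0.\tag{4}$$
Thus $\Delta_2(h)\le\Delta_{L_T}(h)+2\epsilon\sqrt{\Delta_2(h)}$, which gives the second claim. ∎

### A.2 Proof of Theorem 2

Let $\kappa(t)=\frac2\pi\frac{t-\sin t}{t^3}$ and $\kappa_s(t)=\kappa(t/s)/s$. Direct integration shows that $\kappa_s$ is the probability density with characteristic function $(1-s|\omega|)_+^2$. Moreover,
$$\frac c{1+t^2}\le\kappa(t)\le\frac C{1+t^2}.\tag{5}$$
So there is an absolute $c_1>0$ with $\kappa_2(t-s)\ge2c_1\kappa_2(t)$ for all $t$ and all $|s|\le1$. Define
$$v(t)=\mathbb E\kappa_2(t-\xi)-c_1p\,\kappa_2(t)\ \ge\ c_1p\,\kappa_2(t),$$
$$W(\omega)=\int\cos(\omega t)v(t)\,dt=(\varphi(\omega)-c_1p)(1-2|\omega|)_+^2.$$
Fourier inversion gives $\int W(\omega)e^{-i\omega t}d\omega=2\pi v(t)$. In particular, $M:=\int W\ge cp$. Wherever $W>0$, we have $|\omega|<1/2$, $\varphi>c_1p$ and $W\le\varphi\le1$.

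For $z\in\mathbb C$ and $\rho>0$, set
$$U(z)=\int\log\Big|1-\frac z\omega\Big|\,W(\omega)\,d\omega,\qquad J(\rho)=\int\log_+\frac\rho{|\omega|}\,W(\omega)\,d\omega.$$
Since $W$ is bounded and compactly supported, $U$ is continuous, and $U(z)=M\log|z|+O(1)$ at infinity.

**Lemma 9.** *We have $0\le U(z)\le\pi J(\rho)$ whenever $|z|\le\rho$. Moreover, $J(1/k)\ge cp/k$.*

*Proof.* For $\operatorname{Im}z>0$, we have $\frac1{z-\omega}=-i\int_0^\infty e^{i(z-\omega)t}dt$, so
$$\int\frac{W(\omega)}{z-\omega}\,d\omega=-2\pi i\int_0^\infty e^{izt}v(t)\,dt.$$
Integrate from $is$ to $z$, take real parts, and let $s\downarrow0$. This gives
$$U(z)=2\pi\int_0^\infty\big(1-\operatorname{Re}e^{izt}\big)\frac{v(t)}t\,dt.$$
Here $0\le1-\operatorname{Re}e^{izt}\le\min\{|z|t,2\}$. By continuity and $U(\bar z)=U(z)$, for all $z\in\mathbb C$,
$$0\le U(z)\le2\pi\int_0^\infty\min\{|z|t,2\}\frac{v(t)}t\,dt.$$

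Let $\operatorname{Si}(x)=\int_0^x\frac{\sin s}s\,ds$. It is concave on $[0,2]$, and its minimum on $[2,\infty)$ is $\operatorname{Si}(2\pi)>1$. Hence $\operatorname{Si}(x)\ge\frac12\min\{x,2\}$ for $x\ge0$. Integration by parts gives $\int\log_+(\rho/|\omega|)\cos(\omega t)\,d\omega=2\operatorname{Si}(\rho t)/t$. Therefore
$$J(\rho)=4\int_0^\infty\operatorname{Si}(\rho t)\frac{v(t)}t\,dt\ge2\int_0^\infty\min\{\rho t,2\}\frac{v(t)}t\,dt.$$
This proves the first claim. It also gives $J(1/k)\ge\frac2k\int_0^2v\ge cp/k$. ∎

The next lemma says that a polynomial that is large at the origin stays large on a set of substantial $W_+$-mass.

**Lemma 10.** *Let $q$ be a real polynomial of degree at most $k$ with $q(0)=4$, and let $G=\{\omega\in\mathbb R:|q(\omega)|>1\}$. Then*
$$\Theta:=\int_G\Big(1+\log_+\frac1{k|\omega|}\Big)W_+(\omega)\,d\omega\ge\frac{cp}k.$$

*Proof.* Let $\rho=\inf\{|z|:z\in\mathbb C,\ |q(z)|\le2\}$ and $\rho'=\min\{\rho,1/k\}$. Since $[-\rho',\rho']\subset G$, we have $J(\rho')\le\Theta$. If $\rho\ge1/k$, Lemma 9 finishes the proof.

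Assume now that $\rho<1/k$. Then $q$ is not constant, and $U(z)\le\pi\Theta$ for $|z|\le\rho$. For $\zeta\in\mathbb C$ and $b\in\mathbb R$ with $|\zeta|,|b|>1$, let
$$g(\zeta,b)=\log\frac{|\zeta b-1|}{|\zeta-b|}.$$
This is non-negative, because $|\zeta b-1|^2-|\zeta-b|^2=(|\zeta|^2-1)(b^2-1)$. On $\Omega=\{z\in\mathbb C:|q(z)|>1\}$, define
$$V(z)=U(z)+\int_Gg(q(z),q(\omega))W_+(\omega)\,d\omega-\frac M{2k}\log|q(z)|.$$

We claim that $V$ is superharmonic on $\Omega$. The last term is harmonic. Up to a constant, the first two terms are the integral over $\omega$ of
$$W(\omega)\log|z-\omega|+1_G(\omega)W_+(\omega)\,g(q(z),q(\omega)).$$
This function of $z$ is superharmonic on $\Omega$ in each of three cases:

- If $W(\omega)\le0$, it is a non-positive multiple of $\log|z-\omega|$.
- If $\omega\notin G$, it is harmonic, since $\omega\notin\Omega$.
- Otherwise, it is $W(\omega)$ times
$$\log|q(z)q(\omega)-1|-\log\Big|\frac{q(z)-q(\omega)}{z-\omega}\Big|.$$
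The first term is harmonic on $\Omega$, and the quotient in the second is a non-zero polynomial in $z$.

These functions are bounded below on compact subsets of $\Omega$, uniformly in $\omega$. So their integral is superharmonic, which proves the claim.

We have $V\ge U-\frac M{2k}\log|q|$. The right side is continuous on $\overline\Omega$, and it is non-negative on $\partial\Omega$ by Lemma 9. It tends to $+\infty$ at infinity because $\deg q\le k$. By the minimum principle, $V\ge0$ on $\Omega$.

For each $s\in[2,4]$ there is $z$ with $|z|\le\rho$ and $|q(z)|=s$. At this point, $V(z)\ge0$ gives
$$\frac{M\log2}{2k}\le\pi\Theta+\int_G\log\frac{s|q(\omega)|+1}{\big|s-|q(\omega)|\big|}\,W_+(\omega)\,d\omega.$$
Average over $s\in[2,4]$. If $|q(\omega)|\ge8$, the logarithm is at most $\log(33/4)$. Otherwise its average is at most $\log33+1<5$. Hence $\frac{M\log2}{2k}\le(\pi+5)\Theta$, and $M\ge cp$ completes the proof. ∎

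*Proof of Theorem 2.* We may assume that $q(0)=4$. Let $I=\|\omega\varphi1_G\|_A$, so that $I\le\|\omega q\varphi\|_A$. Put $x=k|\omega|$, let $\gamma\in(0,1)$ be a small absolute constant, and split the integral $\Theta$ into three parts.

On $\{x\le\gamma p^2\}$, use $W_+\le1$ and $1+\log(1/x)\le2/\sqrt x$. This part is at most $8\sqrt\gamma\,p/k$. Fix $\gamma$ so that this is at most half of the lower bound in Lemma 10.

On $\{\gamma p^2<x<1\}$, use $W_+\le|\varphi|$ and the Cauchy–Schwarz inequality. This part is at most
$$I\Big(4\pi\int_{\gamma p^2}^1\Big(1+\log\frac1x\Big)^2(1+\log^2x)\frac{dx}x\Big)^{1/2}\le CI\log^{5/2}\frac ep.$$

On $\{x\ge1\}$, we have $x\ge1+\log^2x$, so $d\omega\le2\pi k\,\omega^2dA$ on the support of $W$. Also $W_+\le\varphi^2/(c_1p)$. This part is at most $CkI^2/p$.

Lemma 10 now gives
$$\frac{cp}k\le I\log^{5/2}\frac ep+\frac{kI^2}p.$$
Whichever term on the right is larger, $I\ge cp\big/\big(k\log^{5/2}(e/p)\big)$. ∎

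### A.3 Proof of Theorem 3, part 1

Consider the subspace $\{\omega q\varphi:\deg q\le k\}$ of $L^2(A)$. By Theorem 2, the map $\omega q\varphi\mapsto q(0)$ is a well-defined linear functional on it, of norm at most $\Lambda_k$. Its Riesz representative $a^*$ satisfies (2).

For $|t|\le2$ and $|\omega|\le1/2$, replace $\sin(\omega t)$ in (1) by its Taylor polynomial of degree $k+1$. By (2), the polynomial contributes exactly $t$. The remainder is at most $1/(k+2)!$ pointwise, so it contributes at most $\Lambda_k/k!$. ∎

## Appendix B. Proofs for fixed and learned losses

### B.1 Proof of Theorem 4

Let $T_0(y)=L(-1,y)-L(1,y)$, and let $T(y)=\frac12(T_0(y)-T_0(-y))$. Then $T$ is odd and $|T|\le\Lambda$.

Suppose that $\mathbb E\mu(X)>\epsilon/4$. Then $\Delta_2(-1)=4\mathbb E\mu(X)>\epsilon$. Since $\Gamma(0)=0$, this forces $\Delta_L(-1)>0$, that is, $\mathbb ET_0(Y)>0$. The same argument for $-\mu$ gives $\mathbb ET_0(-Y)<0$. Hence $\mathbb ET(Y)>0$. By oddness, $\mathbb E\mu(X)<-\epsilon/4$ implies $\mathbb ET(Y)<0$.

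Fix a finitely supported admissible $\xi$ and let $w(t)=\mathbb ET(t+\xi)$. This function is odd, and $w(1)>0$. Take $\gamma\in(\epsilon/4,1/2]$. Let $\mu(X)$ equal $1/2$ with probability $2(1\pm\gamma)/3$, and $-1$ otherwise. Its mean is $\pm\gamma$, so
$$2(1+\gamma)w(\tfrac12)>(1-2\gamma)w(1),\qquad2(1-\gamma)w(\tfrac12)<(1+2\gamma)w(1).$$
Therefore
$$|w(1)-2w(\tfrac12)|\le6\gamma\,w(1).\tag{6}$$

Let $g(y)=T(y+\frac12)-T(y-\frac12)$ and $D=\sup|g|$. Apply (6) to $\xi=0$, and to the noise equal to $0$ with probability $p$ and to $\pm y$ otherwise. For the latter,
$$w(t)=pT(t)+\tfrac{1-p}2\big(T(y+t)-T(y-t)\big).$$
In both cases $w(1)\le D$. Combining the two inequalities, for every $y$,
$$|g(y+\tfrac12)-2g(y)+g(y-\tfrac12)|\le\tau D,\qquad\tau=\frac{24\gamma}{1-p}.$$
Summing second differences gives $|g(y+j)-2g(y)+g(y-j)|\le4j^2\tau D$ for every integer $j$.

For odd $n$, the sum $\sum_{|j|<n/2}g(y+j)$ telescopes, so it is at most $2\Lambda$ in absolute value. Comparing it with $ng(y)$ yields
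$$D\le\frac{2\Lambda}n+\frac{\tau(n^2-1)}6D.$$
Take the largest odd $n$ with $\tau(n^2-1)\le3$. Then $3n\ge n+2>\sqrt{3/\tau}$, so $D\le4\Lambda/n\le4\Lambda\sqrt{3\tau}$. Letting $\gamma\downarrow\epsilon/4$ gives $D\le17\Lambda\sqrt{\epsilon/(1-p)}$.

Finally, $T(1)=g(\frac12)\le D$, so one of $T_0(1)$ and $-T_0(-1)$ is at most $D$. Take $\xi=0$, and $\mu\equiv1$ or $\mu\equiv-1$ accordingly. The hypothesis $-\mu$ has $\Delta_2=4$ and $\Delta_L\le D$. Hence $\Gamma(D)\ge4-\epsilon\ge3$. ∎

### B.2 Proof of Theorem 5

Write $\Lambda=\Lambda_k$. Let $\vartheta(\omega)=\mathbb E\cos(\omega\mu(X))$ and $\psi(\omega)=\mathbb E\cos(\omega Y)=\varphi(\omega)\vartheta(\omega)$.

We have $\mathbb E\|\widehat\psi-\psi\|_A^2\le1/m$, and changing one label changes $\|\widehat\psi-\psi\|_A$ by at most $2/m$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|\widehat\psi-\psi\|_A\le\eta.\tag{7}$$
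We work on this event. For $j\ge0$, let $R_j(a)=\int a\psi\,\omega^{j+1}dA-1_{j=0}$, and define $\widehat R_j$ with $\widehat\psi$ in place of $\psi$. Since $|\omega|\le1/2$,
$$\sum_{j\ge0}\big(\widehat R_j(a)-R_j(a)\big)^2\le\tfrac13\eta^2\|a\|_A^2.$$

On the support of $A$, we have $\vartheta\ge1/2$. So $a^*/\vartheta$ has norm at most $2\Lambda$, and $R_j(a^*/\vartheta)=0$ for $j\le k$ by (2). The minimum in (3) is therefore at most $\frac{16}3\eta^2\Lambda^2$. It follows that $\|\widehat a\|_A\le3\Lambda$. By the triangle and Cauchy–Schwarz inequalities,
$$\Big(\sum_{j\le k}R_j(\widehat a)^2\Big)^{1/2}\le\Big(\sum_{j\le k}\widehat R_j(\widehat a)^2\Big)^{1/2}+\frac{\eta\|\widehat a\|_A}{\sqrt3}\le\frac83\Lambda\eta.$$
Also $\sum_{j>k}R_j(\widehat a)^2\le9\Lambda^2\,4^{-k}/12\le\Lambda^2\eta^2$. Thus $\sum_{j\ge0}R_j(\widehat a)^2\le9\Lambda^2\eta^2$.

Fix $|t|\le1$. On the complex disc $|\omega|\le1$, we have $|\sin(\omega t)|\le\sinh1$ and $|\vartheta(\omega)-1|\le\cosh1-1$. So $\sin(\omega t)/\vartheta(\omega)$ is analytic there and bounded by $3$. By Parseval's identity,
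$$\frac{\sin(\omega t)}{\vartheta(\omega)}=\sum_{j\ge0}b_j\omega^{j+1},\qquad b_0=t,\qquad\sum_jb_j^2\le9.$$
Substituting $\varphi=\psi/\vartheta$ in (1) gives $\mathbb E_\xi\widehat T(t+\xi)-t=\sum_jb_jR_j(\widehat a)$. This is at most $9\Lambda\eta$ in absolute value. ∎

## Appendix C. Proof of the generalization bound

**Lemma 11.** *Let $X'$ be an independent copy of $X$. For all bounded $T$ and $f$,*
$$\mathbb E\big[f(X)(T(Y)-\mu(X))\big]=\mathbb E\big[f(X)\,\alpha(T,\mu(X))\big]-\mathbb E\,\beta(T,f,\mu(X')).$$

*Proof.* Let $S$ be an independent random sign. We compute $\mathbb E[f(X)T(Y+S\mu(X'))]$ in two ways. Conditioning on $X'$ gives
$$\mathbb E[f(X)T(Y)]+\mathbb E\,\beta(T,f,\mu(X')).$$
On the other hand, $\xi+S\mu(X')$ is independent of $X$ and has the law of $SY$. So conditioning on $X$ gives
$$\mathbb E\big[f(X)\big(\mu(X)+\alpha(T,\mu(X))\big)\big].$$
Equating the two expressions proves the lemma. ∎

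We use Talagrand's inequality in the following form (Bousquet, 2002). Let $Z=\sup_g|\widehat{\mathbb E}g-\mathbb Eg|$, over a class with $|g|\le b$ and $\mathbb Eg^2\le s^2$. Then, for every $u>0$, with probability at least $1-e^{-u}$,
$$Z\le2\,\mathbb EZ+C\big(s\sqrt{u/m}+bu/m\big).\tag{8}$$

*Proof of Theorem 7.* Write $\Lambda=\Lambda_k$ and $\mathscr F_r=\{f\in\mathscr F:\|f\|\le r\}$. The class $\mathscr F$ is convex, symmetric and bounded by $2$.

**Step 1: uniform deviations.** Let
$$Z(\omega)=\sup_{f\in\mathscr F_r}\big|(\widehat{\mathbb E}-\mathbb E)f(X)\sin(\omega Y)\big|.$$
Symmetrization and contraction give $\mathbb EZ(\omega)\le2\mathfrak R_m(r)$. Integrating the tail bound (8) and using the conditions on $r$,
$$\big(\mathbb EZ(\omega)^2\big)^{1/2}\le C\big(\mathfrak R_m(r)+r/\sqrt m+1/m\big)\le Cr^2/\Lambda.$$
By the Cauchy–Schwarz inequality, the supremum of $|(\widehat{\mathbb E}-\mathbb E)f(X)T(Y)|$ over $\mathscr F_r\times\mathscr T_k$ is at most $\Lambda\|Z\|_A$. Its expectation is thus at most $Cr^2$. By (8) with $b=2\Lambda$ and $s=\Lambda r$, it is at most $Cr^2$ with probability at least $1-e^{-u}$.

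Similarly, contraction and (8) bound the suprema of $|(\widehat{\mathbb E}-\mathbb E)f^2|$ and $|(\widehat{\mathbb E}-\mathbb E)fh^*|$ over $\mathscr F_r$ by $Cr^2/\Lambda$, each with probability at least $1-e^{-u}$. This is at most $r^2/2$, since $\Lambda\ge C_0$. We also use (7), which holds for any $k$, with $\delta=e^{-u}$.

If $f\in\mathscr F$ and $\|f\|>r$, then $rf/\|f\|\in\mathscr F_r$. Hence, with probability at least $1-4e^{-u}$, for all $f\in\mathscr F$ and $T\in\mathscr T_k$,
$$|(\widehat{\mathbb E}-\mathbb E)fT|+|(\widehat{\mathbb E}-\mathbb E)fh^*|\le Cr(\|f\|+r),\qquad|(\widehat{\mathbb E}-\mathbb E)f^2|\le\tfrac12(\|f\|^2+r^2),\tag{9}$$
and $\Lambda\|\widehat\psi-\psi\|_A\le Cr$. We work on this event.

For $T=T_a$, we have $\widehat\alpha-\alpha=\int a\sin(\omega t)(\widehat\psi-\psi)\,dA$. Moreover,
$$\tfrac12\big(T_a(y+t)+T_a(y-t)\big)-T_a(y)=T_{a\cdot(\cos(\omega t)-1)}(y),$$
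and this function lies in $\mathscr T_k$ for $|t|\le1$. Therefore, uniformly in $T$, $f$ and $t$,
$$|\widehat\alpha-\alpha|\le Cr,\qquad|\widehat\beta-\beta|\le Cr(\|f\|+r).\tag{10}$$

**Step 2: the selected transformation.** By Theorem 3, $T^*\in\mathscr T_k$ has bias at most $r$ on $[-2,2]$. So $|\alpha(T^*,t)|\le r$ and $|\beta(T^*,f,t)|\le2r\|f\|$. By (9) and (10),
$$\Phi(\widetilde T)\le\Phi(T^*)\le Cr^2+\sup_f\Big\{Cr(\|f\|+r)-\tfrac1{24}\|f\|^2\Big\}\le Cr^2.$$
Both terms of $\Phi$ are non-negative, since $0\in\mathscr F$. Using (9), (10) and the symmetry of $\mathscr F$, we obtain
$$|\alpha(\widetilde T,t)|\le Cr,\qquad|\beta(\widetilde T,f,t)|\le\tfrac18\|f\|^2+Cr(\|f\|+r).$$
Lemma 11 then gives, for all $f\in\mathscr F$,
$$\big|\mathbb E[f(X)(\widetilde T(Y)-\mu(X))]\big|\le\tfrac18\|f\|^2+Cr(\|f\|+r).\tag{11}$$

**Step 3: the selected hypothesis.** Let $f=\widehat h-h^*$. By the definition of $\widehat h$, followed by (9) and (11),
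$$0\ge\widehat{\mathbb E}f^2+2\widehat{\mathbb E}\big[f\,(h^*-\widetilde T)\big]\ge\tfrac14\|f\|^2+2\langle f,h^*-\mu\rangle-Cr(\|f\|+r).$$
By (4), this implies $\Delta_2(\widehat h)\le Cr\big(\sqrt{\Delta_2(\widehat h)}+r\big)$. Hence $\Delta_2(\widehat h)\le Cr^2$. ∎

## Appendix D. Proofs of the minimax rates

### D.1 Upper bounds in Theorem 8

In dimension $d$, expanding in an orthonormal basis gives $\mathfrak R_m(r)\le r\sqrt{d/m}$. Take the least $k$ with $k!\ge\sqrt{m/d}$, so that $k\le C\lambda(m/d)$. Theorem 7 applies with $r=\Lambda_k\sqrt{ud/m}$ for every $u\ge1$. The algorithm does not depend on $u$, so integrating the tail bound proves part 1.

For $\mathscr H_{\rm Lip}$, the bracketing entropy of $\mathscr F$ at scale $s$ is $O(1/s)$ under any law. The entropy integral bound (van der Vaart and Wellner, 1996, Lemma 3.4.2) gives $\mathfrak R_m(r)\le C\sqrt{r/m}$ for $r\ge m^{-1/3}$. Take the least $k$ with $k!\ge\sqrt m$. For $m\ge C_p$ we have $\Lambda_k^2\le m$, and Theorem 7 applies with $r=C\sqrt u\,(\Lambda_k^2/m)^{1/3}$. Integrating the tail bound again finishes the proof. ∎

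### D.2 A hard noise law

**Lemma 12.** *Let $p<1$ and let $k$ be odd. There are an admissible noise law $\nu$ and laws $P_\theta$ on $[-1,1]$, for $|\theta|\le\theta_k:=(C_pk)^{-3k}$, such that $P_\theta$ has mean $\theta$ and*
$$\mathrm{KL}(P_\theta*\nu\,\|\,P_{\theta'}*\nu)\le C_p\,\frac{(\theta-\theta')^2}{k^2}.$$

*Proof.* In this proof a hat denotes the Fourier transform. Let
$$\nu=\tfrac{1+p}2\,\kappa_{1/b}+\tfrac{1-p}2\,\kappa_k,$$
where the integer $b=b(p)\ge1$ is large enough that the first component alone gives $[-1,1]$ mass at least $p$. Then $\widehat\nu$ is supported in $[-b,b]$ and is $2k$-Lipschitz.

For odd $k$, the function $\sin(k\arcsin x)$ is, up to sign, the $k$-th Chebyshev polynomial. The absolute values of its coefficients sum to at most $3^k$. Hence
$$Q(x)=\frac{\sin^3(k\arcsin x)}{k^3x^2}$$
is an odd polynomial of degree $3k-2$, with $Q'(0)=1$ and absolute coefficient sum at most $27^k$. For $|x|\le1/2$,
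$$|Q(x)|\le C\min\{|x|,k^{-3}x^{-2}\},\qquad|Q'(x)|\le C\min\{1,(kx)^{-2}\}.$$
On this interval, therefore, $\int Q^2\le Ck^{-3}$ and $\int Q'^2\le Ck^{-1}$.

Put $x(\omega)=\frac{3k}2\sin\frac\omega{3kb}$, and define a signed measure $\sigma$ by
$$\widehat\sigma(\omega)=\int e^{i\omega t}\,d\sigma(t)=2ib\,Q(x(\omega)).$$
The right side is a trigonometric polynomial with frequencies in $[-1,1]$. So $\sigma$ is real, odd and finitely supported in $[-1,1]$, and $\int t\,d\sigma=1$. Its total variation satisfies $K\le2b\,27^k(3k/2)^{3k}\le(C_pk)^{3k}$. For $|\theta|\le1/K$, the measure
$$P_\theta=|\sigma|/K+\theta\sigma$$
is a probability measure with mean $\theta$.

On $[-b,b]$, we have $|x(\omega)|\le1/2$ and $\frac1{4b}\le x'(\omega)\le\frac1{2b}$. With $s=\sigma*\nu$, the bounds on $Q$ and $\widehat\nu$ give
$$\int|\widehat s\,|^2\le C_pk^{-3},\qquad\int|\widehat s\,'|^2\le C_pk^{-1}.$$
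By (5), the density of $P_{\theta'}*\nu$ is at least $c_p/\big(k(1+y^2/k^2)\big)$. Plancherel's theorem now yields
$$\int\frac{s^2}{P_{\theta'}*\nu}\le C_pk\int\Big(1+\frac{y^2}{k^2}\Big)s(y)^2\,dy\le\frac{C_p}{k^2}.\tag{12}$$
Since $P_\theta*\nu-P_{\theta'}*\nu=(\theta-\theta')s$ and $\mathrm{KL}\le\chi^2$, the lemma follows. ∎

*Proof of Theorem 3, part 2.* Use the noise law $\nu$. By (12) and the Cauchy–Schwarz inequality, $\int|s|\le C_p/k$. If $T$ has bias at most $1/(2K)$ on $[-1,1]$, then
$$\frac12\le\int\mathbb ET(t+\xi)\,d\sigma(t)=\int Ts\le\frac{C_p}k\sup|T|.$$
Hence $\sup|T|\ge c_pk$. ∎

### D.3 Lower bounds in Theorem 8

Fix $\nu$ and $P_\theta$ as in Lemma 12, and take
$$0<\theta\le\min\big\{\theta_k,\ c_pk\sqrt{d/m}\big\}.\tag{13}$$
For $\tau\in\{\pm1\}^d$, let $h_\tau=\theta\sum_j\tau_je_j$. We show that $\mathsf R_m(\mathscr H,p)\ge\theta^2/6$ whenever $\mathscr H$ consists of functions of the first coordinate and contains every $h_\tau$. Let $X$ be uniform on $[0,1]^2$. Clipping does not increase the error, so we may assume that $|\widehat h|\le1$.

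**An auxiliary model.** Draw $Z\sim P_{h_\tau(X)}$ given $X$, and set $Y=Z+\xi$. Suppose that $\tau$ and $\tau'$ differ in one coordinate. The KL divergence between the two samples is then at most $C_pm\theta^2/(dk^2)\le1/2$, for $c_p$ small enough. By Pinsker's inequality, their total variation distance is at most $1/2$.

On the support of $e_j$, the squared distances from $\widehat h$ to $\theta e_j$ and to $-\theta e_j$ sum to at least $2\theta^2\|e_j\|^2=2\theta^2/(3d)$. Summing over $j$, as in Assouad's lemma, gives $\mathbb E\|\widehat h-h_\tau\|^2\ge\theta^2/6$ for uniform $\tau$. Equivalently, for a fresh pair $(X_0,Z_0)$,
$$\mathbb E\big[(\widehat h(X_0)-Z_0)^2-(h_\tau(X_0)-Z_0)^2\big]\ge\theta^2/6.\tag{14}$$

**Embedding in $\mathscr D_p$.** Let $F_t^{-1}$ be the quantile function of $P_t$, and let $u_0,\dots,u_N$ be independent and uniform on $[0,1]$. With $\{\cdot\}$ denoting the fractional part, set
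$$\mu(x,x')=F^{-1}_{h_\tau(x)}\big(\{Nx'+u_{\lfloor Nx'\rfloor}\}\big).$$
For fixed $\tau$ and $(u_i)$, this defines a distribution in $\mathscr D_p$. The mean of $\mu$ given the first coordinate is $h_\tau$, so $h^*=h_\tau$. Hence $\mathbb E\Delta_2(\widehat h)$ is the left side of (14) with $Z=\mu(X)$.

The $m$ sample inputs and the fresh input have distinct values of $\lfloor Nx'\rfloor$, except with probability at most $(m+1)^2/N$. Given such inputs, and averaging over $(u_i)$, the values of $\mu$ are distributed exactly as in the auxiliary model. The integrand in (14) is bounded, so letting $N\to\infty$ gives $\mathsf R_m(\mathscr H,p)\ge\theta^2/6$. The noise law was the same throughout.

**Choice of parameters.** For $n\ge C_p$, let $k$ be the largest odd integer not exceeding $\lambda(n)/10$. Then $k\asymp\lambda(n)$ and $kn^{-1/3}\le\theta_k$.

- For $\mathscr H_d$, take $n=m/d$ and $\theta=c_pk\sqrt{d/m}$.
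- For $\mathscr H_{\rm Lip}$, take $n=m$, $d=\lceil(m/k^2)^{1/3}\rceil$ and $\theta=c_p/d$, with $c_p\le1/2$. Then every $h_\tau$ is $1$-Lipschitz.

In both cases (13) holds, which proves part 2.

For part 3, use Gaussian noise with standard deviation $1/(2p)$, which is admissible for $p\le1/2$. Let $P_\theta$ be the point mass at $\theta$, for $|\theta|\le1$. The KL divergence is then $2p^2(\theta-\theta')^2$, and the same argument applies with $\theta=c\min\{1,\sqrt{d/m}/p\}$. ∎
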